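\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\title{Rearrangements of one-pass SGD on least squares\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the set of outputs of one-pass stochastic gradient descent (SGD) on a Gaussian least squares problem, as the order of the data ranges over all $n!$ permutations. The number of samples $n=\alpha d$ is proportional to the dimension, the stepsize is $\gamma/d$, and the label noise has variance $\eta^2$. As $d\to\infty$ and then $\alpha\to\infty$, this set takes the shape of a solid Euclidean ball about the ground truth, of radius $\eta\sqrt{\gamma\alpha/(2-\gamma)}$. This holds for every stable stepsize and every well-conditioned covariance of trace $d$. For $\gamma$ below a constant and $\alpha$ large but fixed, the outputs come within $d^{-1/2+o(1)}$ of every point of a slightly smaller ball. Hence the order alone can make one pass return the least squares estimator, the ground truth, or a point whose risk grows linearly with the amount of data.
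\end{abstract}

\section{Introduction}

A stochastic optimization method depends on its data and also on the order in which it reads them. High-dimensional limit theorems usually hide the second dependence. For iid data, all orders chosen without looking at the data give the same law, and for this reason Collins-Woodfin and Paquette \cite{CP} set shuffling aside when they derive the limit of one-pass SGD on least squares. Their theorem thus describes a typical member of a family of $n!$ runs, all using each of the same $n$ samples exactly once.

We ask what the whole family looks like: \emph{which points can one pass of SGD reach, if only the order may be chosen?} The answer is that a single energy inequality is asymptotically the only constraint.

\paragraph{One-pass SGD in an arbitrary order}
Let $(a_i,b_i)\in\RR^d\times\RR$, $1\le i\le n$, be the samples. For a permutation $\pi$, run unregularized SGD,
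\[
x_k=x_{k-1}-\tfrac{\gamma}{d}\,a_{\pi(k)}\bigl(a_{\pi(k)}\cdot x_{k-1}-b_{\pi(k)}\bigr),\qquad 1\le k\le n,
\]
and write $x^\pi=x_n$. Our object is the random finite set $\mathcal X=\{x^\pi:\pi\text{ a permutation}\}$.

\paragraph{Data and stepsize assumptions}
We use the scaling of \cite{CP}, with Gaussian data.

\begin{assumption}
The samples are iid, with $a_i\sim N(0,K)$ and $b_i=a_i\cdot\tilde x+w_i$. The noise $w_i\sim N(0,\eta^2)$ is independent of $a_i$, and $\eta>0$ is fixed. The distance $\|x_0-\tilde x\|$ is at most a fixed constant.
\end{assumption}

\begin{assumption}
We have $\tr K=d$ and $\lambda I\preceq K\preceq\lambda^{-1}I$ for a fixed $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}
We have $0<\gamma<2$ and $n=\lfloor\alpha d\rfloor$, with $\gamma$ and $\alpha$ fixed.
\end{assumption}

\noindent The condition on the trace is a normalization. Under it, $0<\gamma<2$ is the whole range in which SGD in the given order is stable. \emph{With high probability} (w.h.p.) means with probability tending to one as $d\to\infty$.

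\paragraph{The ball of outputs}
Set
\[
R=\eta\sqrt{\frac{\gamma\alpha}{2-\gamma}} .
\]

\begin{theorem}\label{thm:shape}
\begin{enumerate}[(i)]
\item With high probability, every $x\in\mathcal X$ satisfies
\[
\|x-\tilde x\|^2\le R^2+\|x_0-\tilde x\|^2+o(1).
\]
\item For each $\delta\in(0,1)$ there is an $\alpha_0$ such that for each fixed $\alpha\ge\alpha_0$, with high probability,
\[
\sup_{\|z-\tilde x\|\le(1-\delta)R}\dist(z,\mathcal X)\le 4\eta\,\alpha^{-1/6}.
\]
\end{enumerate}
In particular, the Hausdorff distance between $(\mathcal X-\tilde x)/R$ and the unit ball of $\RR^d$ tends to zero in probability, as $d\to\infty$ and then $\alpha\to\infty$.
\end{theorem}

The limit is round even when $K$ is anisotropic. For small constant stepsizes the gaps in $\mathcal X$ close without sending $\alpha$ to infinity.

\begin{theorem}\label{thm:fill}
There is a $\gamma_0>0$, depending only on $\lambda$, with the following property. For each $\gamma\le\gamma_0$ and $\delta\in(0,1)$ there is an $\alpha_0$ such that for each fixed $\alpha\ge\alpha_0$, with high probability,
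\[
\sup_{\|z-\tilde x\|\le(1-\delta)R}\dist(z,\mathcal X)\le \eta\, d^{-1/2}\log^{20}d .
\]
\end{theorem}

So a bounded number of samples per dimension suffices to prescribe all $d$ coordinates of the output. Some lower bound on $\alpha$ is needed, because $\mathcal X\subset x_0+\operatorname{span}(a_i)$. The accuracy cannot be better than polynomial in $d$, because $n!$ balls of radius $r$ cover a unit ball only if $r\ge (n!)^{-1/d}\ge n^{-\alpha}$.

\paragraph{Best and worst risks}
Let $\mathscr E(x)=\frac12(x-\tilde x)^TK(x-\tilde x)$ be the excess population risk. The theorems are uniform in $z$, so the target may depend on the data. We take for $z-\tilde x$ a multiple of a top eigenvector of $K$, then zero, then the error of the least squares estimator, which has norm $O(\eta\alpha^{-1/2})$ w.h.p. This gives the following.

\begin{corollary}
Fix $\delta\in(0,1)$ and then a sufficiently large $\alpha$. With high probability,
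\[
1-\delta\le \frac{\max_\pi\mathscr E(x^\pi)}{\frac12\|K\|R^2}\le1+\delta,
\qquad
\min_\pi\mathscr E(x^\pi)\le 8\|K\|\eta^2\alpha^{-1/3}.
\]
If $\gamma\le\gamma_0$, then also $\min_\pi\mathscr E(x^\pi)\le d^{-1+o(1)}$, and some order determined by the data brings $x^\pi$ within $d^{-1/2+o(1)}$ of the least squares estimator.
\end{corollary}

\noindent The order that reaches $\tilde x$ depends on $\tilde x$, so there is no conflict with minimax lower bounds.

\paragraph{Comparison to the given order}
For the given order, the Volterra equation of \cite{CP} shows that the excess risk tends to $\gamma\eta^2/(2(2-\gamma))$ as $d\to\infty$ and then $\alpha\to\infty$. The worst order multiplies this value by $\|K\|\alpha$. It does so by presenting nearly every sample at a moment when $a_i\cdot(x-\tilde x)\approx\frac{1-\gamma}{2-\gamma}w_i$. At such a moment the step adds the largest possible amount to $\|x-\tilde x\|^2$.

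\paragraph{Discussion}
The exact high-dimensional results known to us concern orders that are independent of the data. They include \cite{CP} for one pass, \cite{PPAP,FW} for multi-pass SGD with random sampling, and \cite{DABR} for shuffling with isotropic Gaussian data and $n=d$.

The closest work in spirit is that of Shumailov et al.\ \cite{Shum}. They show by experiment, supported by a small-step expansion, that reordering clean data can spoil or redirect training. Rajput, Lee and Papailiopoulos \cite{RLP} prove that well-chosen permutations give exponential convergence over many epochs in dimension one, and that this fails for worst-case problems in high dimension. Orders that balance gradients improve multi-epoch rates \cite{LGD,MSJ}, and greedy orders for noiseless regression are studied in \cite{Tsi}. These works bound the performance of particular orders or classes of orders. They do not determine the attainable set, or its sharp radius, in the proportional regime.

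Several of our tools are borrowed. The energy identity is classical in adaptive filtering; see \cite{HSK}. Turning a vector by slowly rotating projections goes back to von Neumann and to \cite{AV}. Our way of drawing adaptively chosen samples from an iid pool is the soft local time method of \cite{PT}. The last step combines Gaussian sign rounding \cite{GW} with Maurey's method of random approximation in a convex hull. Semidefinite rounding was used for an ordering problem in \cite{CMM}.

We have not proved Theorem \ref{thm:fill} for $\gamma_0<\gamma<2$. We also make no claim that the exponents are optimal, or that the orders can be found efficiently.

\paragraph{Organization}
Section \ref{sec:main} deduces the theorems from three constructions, which project the iterate, increase its norm, and land it on a target. Section \ref{sec:control} carries out these constructions.

\section{Main argument of proof}\label{sec:main}

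By translating and scaling, take $\tilde x=0$ and $\eta=1$. Put $\theta=\gamma/(2-\gamma)$, so that $R^2=\theta\alpha$. Constants $c,C>0$ do not depend on $\alpha$ or $d$. The symbol $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed, in probability. Except in Theorem \ref{thm:shape}(i), $\alpha$ is taken sufficiently large.

Let $G_{ij}=a_i\cdot a_j/d$. Write $G_B$ for a principal submatrix, $G_{I,I'}$ for a rectangular one, and $\|\cdot\|_*$ for the nuclear norm. We shall choose sets of samples adaptively, so we need estimates for all sets at once.

\begin{lemma}\label{lem:gram}
The following hold w.h.p., and (a) holds for every fixed $\alpha$.
\begin{enumerate}[(a)]
\item For all $i,j$ we have $|G_{ij}-\mathbf 1_{i=j}|\le d^{-1/2}\log d$ and $|w_i|\le\log d$. Also $\frac1d\sum_iw_i^2=\alpha+o(1)$.
\item If $|B|\le sd$ and $s\le2\alpha^{-1/4}$, then $\|G_B-I\|\le s^{2/5}$.
\item If $I,I'$ are disjoint sets of size $k\in[\log^2d,\alpha^{-1/4}d]$, then $\|G_{I,I'}\|_*\ge c(\lambda)k^{3/2}d^{-1/2}$.
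\end{enumerate}
\end{lemma}

All deterministic estimates below are made on this event. A \emph{word} is a sequence $S$ of distinct indices. Let $F_i(v)=v-\frac\gamma d a_i(a_i\cdot v-w_i)$, and let $F_S$ apply these maps in the order given by $S$. We write $F_S^{\zeta}$ when the labels $w$ are replaced by another vector $\zeta$.

\begin{lemma}
Uniformly over words $S$, points $v,v'$ and labels $\zeta,\zeta'$,
\begin{equation}\label{eq:energy}
\|F_S^{\zeta}(v)-F_S^{\zeta'}(v')\|^2\le\|v-v'\|^2+\frac{\theta+o(1)}{d}\sum_{i\in S}(\zeta_i-\zeta_i')^2 .
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $v'=0$ and $\zeta'=0$. Put $r=a_i\cdot v-\zeta_i$ and $\kappa_i=2-\gamma G_{ii}=2-\gamma+o(1)$. Expanding the square gives
\begin{equation}\label{eq:identity}
\|F_i^\zeta(v)\|^2=\|v\|^2+\frac{\gamma}{d}\Bigl[\frac{\zeta_i^2}{\kappa_i}-\kappa_i\Bigl(r+\frac{\zeta_i}{\kappa_i}\Bigr)^2\Bigr].
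\end{equation}
Drop the last term and sum along $S$.
\end{proof}

This proves Theorem \ref{thm:shape}(i). It also shows that each $F_S$ is $1$-Lipschitz, and that $\|F_S(x_0)\|\le 2R$ for all $S$.

For the converse we first need to move the iterate cheaply. A \emph{pool} is a deterministic set of $\lfloor\alpha^{0.95}d\rfloor$ indices. A fixed number of pools is a negligible fraction of the data when $\alpha$ is large.

\begin{lemma}[Projection]\label{lem:proj}
Given a pool, w.h.p.\ for every unit vector $u$ the pool contains a word $S$ with
\[
\|F_S(v)-uu^Tv\|\le\alpha^{-1/6}\qquad\text{for all }\|v\|\le3R .
\]
\end{lemma}

\begin{lemma}[Transport]\label{lem:transport}
For each $\e>0$ there is a $k$ such that, for $\alpha$ large, any $k$ disjoint pools have the following property w.h.p. Whenever $\|z\|\le\|v\|\le2R$, their union contains a word $S$ with $\|F_S(v)-z\|\le\e R$.
\end{lemma}

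\begin{proof}
Write $z=\|z\|u$ with $u$ a unit vector, and choose $v'$ with $\|v'\|=\|v\|$ and $v'\cdot u=\|z\|$. Project $v$ successively onto $k-1$ equally spaced directions leading from $v$ to $v'$, and then onto $u$. The result is $qz$, where $1\ge q\ge\cos^{k-1}(\pi/(k-1))\ge1-C/k$. Realize each projection in its own pool by Lemma \ref{lem:proj}. The total error is at most $CR/k+k\alpha^{-1/6}$.
\end{proof}

Next, the energy bound can be almost attained.

\begin{proposition}[Growth]\label{prop:growth}
Fix $\e\in(0,\frac1{10})$. For $\alpha$ large, w.h.p.\ the first $(1-\e)n$ indices contain a word $S$ with $\|F_S(0)\|\ge(1-6\e)R$.
\end{proposition}

These constructions leave some samples unused, whereas an order must use them all. The next lemma places the unused samples first, where they have little effect. It also tunes one linear functional precisely. Let $\mathcal Q$ be the pool consisting of the last indices.

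\begin{lemma}\label{lem:aim}
Fix $\delta\in(0,1)$. For $\alpha$ large, the following holds w.h.p. Let $\mathcal L\subset\mathcal Q$, let $\|y\|\le(1-\delta)R$, and let $f$ be a unit vector with $|f\cdot y|\ge\|y\|/2$. Then some ordering $S$ of all the indices outside $\mathcal L$ gives a point $v=F_S(x_0)$ with
\begin{equation}\label{eq:aim}
\|v-y\|\le4\alpha^{-1/6},\qquad |f\cdot(v-y)|\le\alpha^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\|y\|u$, taking $u=f$ if $y=0$. Choose $\e$ with $4\sqrt\e+7\e\le\delta/2$, and let $S_1$ be the word from Proposition \ref{prop:growth}. Among the last $\e n$ indices, reserve disjoint pools outside $\mathcal Q$ for one transport and one projection. Let $S_2^\pm$ transport $F_{S_1}(0)$ to within $\e R$ of $\pm(1-6\e)Ru$, and let $S_3$ realize the projection onto $u$. Let $S_0^\pm$ list the indices outside $\mathcal L\cup S_1\cup S_2^\pm\cup S_3$ in any order.

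By \eqref{eq:energy}, $\frac\theta d\sum_{i\in S_1}w_i^2\ge(1-6\e)^2R^2-o(1)$. A second use of \eqref{eq:energy} then gives
\[
\|F_{S_0^\pm}(x_0)\|^2\le\|x_0\|^2+12\e R^2+o(1)\le16\e R^2 .
\]
Since all the maps are $1$-Lipschitz, the words $S_0^\pm S_1S_2^\pm$ have outputs $v_\pm$ with $\pm u\cdot v_\pm\ge(1-\delta/2)R$.

These two words order the same set, so they are joined by a chain of adjacent transpositions. With $r_i=a_i\cdot v-w_i$,
\[
F_jF_i(v)-F_iF_j(v)=\tfrac{\gamma^2}{d}G_{ij}(a_jr_i-a_ir_j).
\]
For $\|v\|\le2R$ this has norm at most $CRd^{-1/2}\log d$. Thus each transposition moves the output by $o(1)$.

Append $S_3$ to every word of the chain. The outputs now have the form $v=y+tu+e$ with $\|e\|\le\alpha^{-1/6}$, and $t$ passes from at least $\delta R/2$ to at most $-\delta R/2$. As $|f\cdot u|\ge\frac12$, the quantity $f\cdot(v-y)$ changes sign along the chain, so it is $o(1)$ for some word. For that word $|t|\le2\alpha^{-1/6}+o(1)$, and \eqref{eq:aim} follows.
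\end{proof}

Taking $\mathcal L=\emptyset$ and $y=z$ proves Theorem \ref{thm:shape}(ii). The remaining error is removed by the last $O(d)$ steps.

\begin{proposition}[Landing]\label{prop:land}
There is a $\gamma_0(\lambda)>0$ such that for $\gamma\le\gamma_0$ and $\alpha$ large, the following holds w.h.p. For every $z$ with $\|z\|\le R$ there are a set $\mathcal L\subset\mathcal Q$, a point $y$ with $\|y-z\|\le1$, and a unit vector $f$ with $|f\cdot y|\ge\|y\|/2$, such that every $v$ satisfying \eqref{eq:aim} admits an ordering $S$ of $\mathcal L$ with
\[
\|F_S(v)-z\|\le d^{-1/2}\log^{20}d .
\]
\end{proposition}

If $\|z\|\le(1-\delta)R$, then $\|y\|\le(1-\delta/2)R$. Order the indices outside $\mathcal L$ by Lemma \ref{lem:aim}, applied with $\delta/2$, and follow them by the ordering of $\mathcal L$ from Proposition \ref{prop:land}. This proves Theorem \ref{thm:fill}.

\section{Controlling the trajectory}\label{sec:control}

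It remains to prove Lemmas \ref{lem:gram} and \ref{lem:proj} and Propositions \ref{prop:growth} and \ref{prop:land}. We use Gaussian concentration, the Chernoff and Azuma--Hoeffding bounds, and $t$-nets of the unit ball or sphere in $\RR^k$ of size at most $(3/t)^k$. We also use the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}: for a standard Gaussian vector $g$,
\[
\PP\bigl(|g^TQg-\tr Q|\ge t\bigr)\le2\exp\bigl(-c\min\{t^2/\|Q\|_{HS}^2,\ t/\|Q\|\}\bigr).
\]
Some constructions use auxiliary randomness. This is harmless, since the conclusions assert only that certain words exist.

\subsection{The Gram matrix}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Part (a) follows from Hanson--Wright, Gaussian tails, a union bound and the law of large numbers.

For (b), fix $B$ of size $k$ and a unit vector $x\in\RR^B$. Then $x^TG_Bx$ has the law of $\|a_1\|^2/d$, so it differs from $1$ by more than $t\le1$ with probability at most $2e^{-ct^2d}$. A union bound over a $\frac14$-net, over $B$, and over $k\le2\alpha^{-1/4}d$ gives
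\[
\|G_B-I\|^2\le C\tfrac kd\log\tfrac{en}{k}.
\]
In this range $\log(en/k)\le C\log(d/k)$. The right side is therefore at most $(k/d)^{4/5}$ for $\alpha$ large.

For (c), condition on $(a_j)_{j\in I'}$ with $\|G_{I'}-I\|\le\frac12$. The rows of $\sqrt d\,G_{I,I'}$ are iid centered Gaussians with covariance at least $\frac\lambda2I$. Hence $\sqrt d\,\|G_{I,I'}\|_*\ge\sqrt{\lambda/2}\,\|\Xi\|_*$ for a standard Gaussian $k\times k$ matrix $\Xi$. The function $\|\Xi\|_*\ge\|\Xi\|_{HS}^2/\|\Xi\|$ has median at least $ck^{3/2}$ and is $\sqrt k$-Lipschitz. So (c) fails with conditional probability at most $2e^{-ck^2}$. There are at most $n^{2k}$ pairs $(I,I')$, and $k\ge\log^2d$.
\end{proof}

\subsection{Projecting onto a line}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Fix $u$, and accept a sample if $|a\cdot u|\le\alpha^{-0.7}$ and $|w|\le\alpha^{-0.2}$. This has probability at least $c\alpha^{-0.9}$. Extend the pool to an infinite iid sequence, and let $S$ consist of the first $\ell=\lceil d\log^2\alpha\rceil$ accepted samples. They are iid with the conditional law, and they lie in the pool except with probability $e^{-c\ell}$.

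Let $W_k$ be the linear part of the first $k$ steps. By \eqref{eq:energy}, $\|F_S(0)\|\le C\alpha^{-0.2}\log\alpha$. SGD with the labels $a_i\cdot u$ fixes $u$, in any order. Comparing these labels with zero in \eqref{eq:energy}, for the forward and the reversed word, gives
\[
\|W_ku-u\|,\ \|W_k^Tu-u\|\le\omega:=C\alpha^{-0.7}\log\alpha .
\]

Fix a unit vector $y\perp u$. Put $y_k=W_ky$, and let $y_k^\perp$ be its component orthogonal to $u$. Then $|u\cdot y_k|\le\omega$. For the next sample $a$, given the past and $a\cdot u$, the variable $a\cdot y_k$ is Gaussian with variance at least $\lambda\|y_k^\perp\|^2$. Thus
\[
(a\cdot y_k)^2\ge\tfrac\lambda4\|y_k^\perp\|^2
\]
with conditional probability at least $\frac12$. Except with probability $e^{-c\ell}$, this happens at $\ell/4$ or more steps.

Suppose that $\|y_\ell\|>2\omega$. Since $\|y_k\|$ is nonincreasing, $\|y_k^\perp\|\ge\|y_k\|/2$ for all $k$. By \eqref{eq:identity}, each of these steps multiplies $\|y_k\|^2$ by at most $1-c/d$. Then $\|y_\ell\|\le e^{-c\log^2\alpha}<2\omega$, a contradiction. So $\|W_\ell y\|\le 2\omega$.

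Now let $u$ range over an $\alpha^{-1}$-net of the sphere, and $y$ over a $\frac12$-net of the unit sphere of $u^\perp$. There are at most $(C\alpha)^d$ pairs, so the union bound applies. We obtain $\|W_\ell-uu^T\|\le5\omega$ for every $u$ in the net. For an arbitrary $u$, use the word of the nearest net point. For $\|v\|\le3R$ the error is at most $C\alpha^{-0.2}\log\alpha\le\alpha^{-1/6}$.
\end{proof}

\subsection{Attaining the energy bound}

By \eqref{eq:identity}, a step almost attains the energy bound when $a\cdot v\approx\beta w$, where
\[
\beta=\frac{1-\gamma}{2-\gamma}=\frac{1-\theta}2 .
\]
At any moment few samples satisfy this. However, using them makes $v$ diffuse, which brings new samples into position. We restart this diffusion in many orthogonal directions, so that almost every sample has its turn.

\begin{proof}[Proof of Proposition \ref{prop:growth}]
We choose an integer $J$ large in terms of $\e$, and then $\alpha$ large in terms of $J$. Constants $C_\e$ depend on neither. Set
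\[
\alpha_1=(1-3\e)\alpha,\qquad T=(1-4\e)\alpha/J,\qquad\Delta=T/\lceil\alpha^4\rceil\le\alpha^{-3}.
\]
Let $\mu$ be the law of a sample $x=(a,w)$. Write $\|v\|_K^2=v^TKv$, with associated distance $\dist_K$. Define
\[
\varphi_v(a,w)=\sqrt{\pi/2}\;\alpha\,\|v\|_K\,\mathbf 1\{|a\cdot v-\beta w|\le\alpha^{-1}\}.
\]
For a subspace $E$, the conditional variance of $a\cdot v$ given $(a\cdot e)_{e\in E}$ is $\dist_K(v,E)^2$. The formula for the Gaussian density therefore gives
\begin{gather}
\EE_\mu\bigl[\varphi_v\mid w,(a\cdot e)_{e\in E}\bigr]\le\frac{\|v\|_K}{\dist_K(v,E)},\label{eq:cond}\\
1-C\|v\|^{-2}\le\int w^k\varphi_v\,\dif\mu\le1\qquad(k=0,2).\label{eq:mass}
\end{gather}
For a given $v$, put $x^*=(2(a\cdot v)Kv/\|v\|_K^2-a,\ w)$. This reflection changes the sign of the part of $a$ that is independent of $a\cdot v$. So it preserves $\mu$, $a\cdot v$ and $w$.

\smallskip\noindent\emph{Step 1: an auxiliary process.}
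Take the first $\mathrm{Poisson}(\alpha_1d)$ samples, which w.h.p.\ are among the first $(1-2\e)n$. Give them independent marks $U$, uniform on $[0,\alpha_1]$. The pairs $(x,U)$ form a Poisson process of intensity $d\cdot\mu(\dif x)\,\dif U$.

We maintain a state $v$ and a function $H(x)$, initially zero. There are $J$ phases, each consisting of $T/\Delta$ batches. Phase $j=0,\dots,J-1$ starts from a point $y_j$ that is $K$-orthogonal to the span $E_j$ of all earlier states, with
\[
\|y_j\|^2=\e^2R^2+j(1-\e)\theta T .
\]
Such a point exists because the number of states does not depend on $d$. Define $y_J$ in the same way. At state $v$, put
\[
\psi(x)=\varphi_v(x)\,\mathbf 1\{H(x)\le\alpha_1-1,\ H(x^*)\le\alpha_1-1\}.
\]
The batch $B$ consists of the samples with $H(x)<U\le H(x)+\Delta\psi(x)$. We then update
\[
H\leftarrow H+\Delta\psi,\qquad v\leftarrow v+\frac\theta d\sum_{i\in B}w_ia_i .
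\]

We abandon the construction if $\|v\|$ leaves $[\e R,R]$. Until then $\Delta\varphi_v\le1$, so $H\le\alpha_1$. Each batch explores a new region, determined by the past. Hence the batches are disjoint, and given the past, $B$ is a Poisson process of intensity $d\Delta\psi\mu$.

Let $p=\int w^2\psi\,\dif\mu\le1$. We claim that w.h.p.\ every batch has
\begin{equation}\label{eq:p}
p\ge1-\e/2 .
\end{equation}
We argue by induction over the batches. Their number is bounded in $d$, so at each one we may discard an event of probability $o(1)$.

\smallskip\noindent\emph{Step 2: the motion while \eqref{eq:p} holds.}
Write the increment of $v$ as $b+\xi$, where $b$ is its conditional mean. Since $\psi(x)=\psi(x^*)$,
\[
b=\theta\Delta\frac{Kv}{\|v\|_K^2}\int w\,(a\cdot v)\,\psi\,\dif\mu .
\]
It follows that $\|b\|\le C\Delta/\|v\|$ and $v\cdot b=\theta\Delta(\beta p+O(\alpha^{-1}))$. The conditional covariance of $\xi$ is $\frac{\theta^2\Delta}{d}\int w^2aa^T\psi\,\dif\mu$, which has norm $O(1/d)$. So $\xi\cdot y=o(1)$ for every bounded vector $y$ determined by the past.

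By Chebyshev's inequality, $|B|\le2\Delta d$ and $\frac1d\sum_Bw_i^2=\Delta p+o(1)$. Lemma \ref{lem:gram}(b) then gives
\[
\|b+\xi\|^2=\tfrac{\theta^2}{d}\,w_B^TG_Bw_B=\theta^2\Delta\bigl(p+O(\alpha^{-1})\bigr)+o(1).
\]
Because $2\beta+\theta=1$, the batch increases $\|v\|^2$ by $\theta\Delta(p+O(\alpha^{-1}))+o(1)$. This lies between $(1-\e)\theta\Delta$ and $(1+\e)\theta\Delta$. So $\|v\|$ stays in $[\e R,R]$, and phase $j$ ends with norm at least $\|y_{j+1}\|$.

Let $v'$ be the state $k\ge1$ batches after $v$ in the same phase, and put $t=k\Delta\le T$. The intervening vectors $\xi$ have squared norms of order $\Delta$. Up to $o(1)$, they are orthogonal to each other and to $v$. The intervening vectors $b$ have total length at most $C_\e t/\sqrt\alpha\le C_\e\sqrt{t/J}$. For $J$ large we conclude that
\begin{equation}\label{eq:diffuse}
\dist(v',\RR v)\ge c\sqrt t,\qquad\|v'-v\|\le C\sqrt t .
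\end{equation}
By \eqref{eq:cond}, the first bound gives
\begin{equation}\label{eq:same}
\int\varphi_v\varphi_{v'}\,\dif\mu\le C\sqrt{\alpha/t}.
\end{equation}
By the second bound, every state $v$ of phase $j$ is within $C_\e J^{-1/2}\|y_j\|$ of $y_j$. Hence
\begin{equation}\label{eq:different}
\EE_\mu\bigl[\varphi_v\mid w,(a\cdot e)_{e\in E_j}\bigr]\le1+C_\e J^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 3: the samples do not run out.}
Let $v$ be the current state, in phase $j$, and assume \eqref{eq:p} for all earlier batches. We have $H\le H_{\rm old}+H_{\rm new}$. Here $H_{\rm old}$ is the sum of $\Delta\varphi_{v'}$ over the batches of earlier phases, with $v'$ the state at the start of the batch, and $H_{\rm new}$ is the same sum over the earlier batches of phase $j$.

By \eqref{eq:mass}, the $\mu$-mean of $H_{\rm old}$ lies between $jT(1-C_\e/\alpha)$ and $jT$. To bound its second moment, use \eqref{eq:different} for pairs of batches in different phases, \eqref{eq:same} for distinct batches in the same phase, and $\Delta\varphi_{v'}\le1$ on the diagonal. This gives
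\[
\int H_{\rm old}^2\,\dif\mu\le(1+C_\e J^{-1/2})(jT)^2+CJ\sqrt\alpha\,T^{3/2}+JT .
\]
So $\operatorname{Var}_\mu(H_{\rm old})\le C_\e\alpha^2J^{-1/2}$, and the set $\{H_{\rm old}>(1-4\e)\alpha+\e\alpha/3\}$ has $\mu$-measure at most $C_\e J^{-1/2}$. This set depends only on $w$ and $(a\cdot e)_{e\in E_j}$. By \eqref{eq:different}, a bound of the same form holds for its $\varphi_v\mu$-measure.

By \eqref{eq:same}, $\int H_{\rm new}\varphi_v\,\dif\mu\le C\sqrt{\alpha T}$. So $\{H_{\rm new}>\e\alpha/3\}$ also has $\varphi_v\mu$-measure at most $C_\e J^{-1/2}$. Outside these two sets, $H\le\alpha_1-1$. The reflection preserves $\varphi_v\mu$, and therefore
\[
\int(\varphi_v-\psi)\,\dif\mu\le C_\e J^{-1/2}.
\]
Also $\int w^4\varphi_v\,\dif\mu\le3$ by \eqref{eq:cond}. Cauchy--Schwarz and \eqref{eq:mass} now give $p\ge1-C_\e\alpha^{-1}-C_\e J^{-1/4}$. This proves \eqref{eq:p}.

\smallskip\noindent\emph{Step 4: return to SGD.}
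Order each batch arbitrarily, and add its terms $\frac\theta dw_ia_i$ to the state one at a time. Since $1-\theta/\gamma=\beta$, this is exactly SGD with labels $w_i+\zeta_i$, where
\[
\zeta_i=(a_i\cdot v-\beta w_i)+\theta\sum_{l\in B\text{ before }i}G_{il}w_l
\]
and $v$ is the state at the start of the batch.

Halve $B$ repeatedly. This writes the strictly lower triangular part of $G_B$ as a sum over $k\ge0$ of block diagonal matrices. The blocks of the $k$th matrix are off-diagonal submatrices of matrices $G_{B'}-I$ with $|B'|\le2^{2-k}\Delta d$. By Lemma \ref{lem:gram}(b), the triangular part has norm at most $C\Delta^{2/5}\le C/\alpha$. Hence $\frac1d\sum\zeta_i^2\le CT\alpha^{-2}\le1$ over a phase. By \eqref{eq:energy}, true SGD from $y_j$ along the word of phase $j$ ends within $C$ of the final state of that phase.

After phase $j$, insert a word that transports this final state to within $\e R/(2J)$ of $y_{j+1}$. Lemma \ref{lem:transport} supplies these words from disjoint pools between the indices $(1-2\e)n$ and $(1-\e)n$. Let $S$ be the concatenation of all these words. The maps are $1$-Lipschitz, so the errors add up to $\|F_S(y_0)-y_J\|\le CJ+\e R/2\le\e R$. Finally,
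\[
\|F_S(0)\|\ge\|y_J\|-\e R-\|y_0\|\ge(1-6\e)R. \qedhere
\]
\end{proof}

\subsection{Landing on the target}

We decide the order of the last $N\approx\Lambda d$ samples from coarse scales to fine. At each scale the samples lie in ordered blocks of about $sd$ elements, and every block is split at random into four. Biasing the splits can move the mean output by a distance of order $\gamma^2\Lambda\sqrt s$ in any direction, in a suitable metric. The random error is only of order $\gamma^2\sqrt{\Lambda s}$. For $\Lambda$ large, each scale can therefore cancel the error left by the previous one.

\begin{proof}[Proof of Proposition \ref{prop:land}]
In this proof the constants $c,C,c_0,C_0,C_1,c_*,M$ depend only on $\lambda$. We choose $\rho\in(0,1)$ small, then $\Lambda$ large, then $\gamma_0\le1$ small, all depending only on $\lambda$. Last, $\alpha$ is taken large in terms of $\gamma$. Let $m_0=2\lfloor\alpha^{-1/4}d/2\rfloor$, and let $N\in[\Lambda d,2\Lambda d]$ be a multiple of $m_0$.

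Let $P$ be an ordered partition of a set of $N$ samples. Write $i\sim j$ if $i\ne j$ lie in the same block, and define
\[
(G_P)_{ij}=G_{ij}\mathbf 1_{i\sim j},\qquad
(L_P)_{ij}=G_{ij}\mathbf 1\{\text{the block of $j$ precedes that of $i$}\}+\tfrac12(G_P)_{ij}.
\]
Let $A$ be the $N\times d$ matrix of these samples and $w$ their label vector. For a starting point $v$, put
\[
r_P=(I+\gamma L_P)^{-1}(Av-w),\qquad\Phi_P(v)=v-\tfrac\gamma dA^Tr_P .
\]
If all blocks are singletons, then $r_P$ lists the residuals met by SGD, and $\Phi_P$ is the SGD map for that order.

\smallskip\noindent\emph{Step 1: choosing the samples.}
Fix $z'$ with $\|z'\|\le R$, and write $h=a\cdot z'-w$. For $t\in\{1,\rho\}$, accept a sample with probability $e^{-h^2/2t^2}$. The acceptance rate is at least $ct/\sqrt\alpha$. An accepted sample is again centered Gaussian. Its residual $h$ has variance in $[t^2/2,t^2]$, and its vector $a$ has covariance
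\[
\Sigma_t=\bigl(K^{-1}+z'z'^T/(1+t^2)\bigr)^{-1}.
\]
Call the samples accepted with $t=1$ \emph{drivers}, and those accepted with $t=\rho$ \emph{receivers}.

Take $N/2$ independent samples of each type. Arrange them by a fixed rule into an ordered partition $P_0$, each of whose blocks has $m_0/2$ samples of each type. Put $\Sigma=\Sigma_1$, $Z=A\Sigma^{-1/2}$ and $h=Az'-w$. The rows of $Z$ are independent centered Gaussians, with covariance between $\frac12I$ and $I$. Except with probability $e^{-cm_0}$, the following hold.
\begin{enumerate}[(S1)]
\item $\|Z\|\le C\sqrt N$, and every submatrix of at most $2m_0$ rows has norm at most $C\sqrt d$.
\item $\|L_{P_0}\|\le C\Lambda$ and $\|G_{P_0}\|^2\le C_0m_0/d$.
\item For every unit vector $e$, all but $N/100$ indices have $|(Ze)_i|\ge2c_0$.
\item $\|h\|\le2\sqrt N$, the restriction of $h$ to the receivers has norm at most $2\rho\sqrt N$, and all but $N/100$ drivers have $|h_j|\ge2c_0$.
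\end{enumerate}

Indeed, (S1) is the usual net bound, together with a union bound over at most $e^{d}$ sets of rows. For (S2), let $x,x'$ be unit vectors. Then $x^TL_{P_0}x'$ is a centered quadratic form in standard Gaussians, whose matrix has Hilbert--Schmidt norm at most $C/\sqrt d$ and operator norm at most $C/d$. Apply Hanson--Wright with $t=C\Lambda$ on a net of size $e^{CN}$. The same argument applies to each block of $G_{P_0}$, with $t=C\sqrt{m_0/d}$ and a net of size $e^{Cm_0}$.

For (S3), fix $e$. The probability that $N/200$ indices have $|(Ze)_i|\le3c_0$ is at most $2^N(Cc_0)^{N/200}$, which is at most $e^{-N}$ for $c_0$ small. Take a net of constant mesh, so fine that passing to the nearest net point changes $Ze$ by at most $c_0\sqrt N/20$. Then at most $N/400$ coordinates change by more than $c_0$. The net has at most $e^{Cd}\le e^{N/2}$ points for $\Lambda$ large. Finally, (S4) follows from the same counting bound and chi-square tails.

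Divide $\mathcal Q$ into $\lceil\alpha^{0.3}\rceil$ parts of at least $\alpha^{0.6}d$ samples each. In each part, draw drivers from one half and receivers from the other. Except with probability $e^{-cd}$ there are enough of both. So the probability that no part yields (S1)--(S4) is at most $\exp(-c\alpha^{0.05}d)$. This allows a union bound over an $\alpha^{-1}$-net of the ball of radius $R$. Given $z$, let $z'$ be the nearest net point, and let $\mathcal L$ be a set of $N$ samples satisfying (S1)--(S4) for $z'$. From now on the data are fixed.

\smallskip\noindent\emph{Step 2: the starting point.}
The affine map $\Phi_{P_0}$ has linear part $W$ with $\|W-I\|\le C\gamma\Lambda\le\frac1{10}$. Also $\|\Phi_{P_0}(z)-z\|\le C\gamma\Lambda$. Hence $y=\Phi_{P_0}^{-1}(z)$ satisfies $\|y-z\|\le C\gamma\Lambda\le\frac12$.

If $\|z'\|\ge10$, let $f$ be the unit vector along $W^Tz'$. Both $f$ and $y$ make an angle at most $\arcsin\frac1{10}$ with $z'$, so $|f\cdot y|\ge\|y\|/2$. If $\|z'\|<10$, let $f$ be a unit vector with $y=\|y\|f$.

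Fix $v$ satisfying \eqref{eq:aim}, and measure the error of a partition by
\[
e_P=\Sigma^{-1/2}(\Phi_P(v)-z).
\]
In both cases,
\begin{equation}\label{eq:start}
\|e_{P_0}\|^2=\|K^{-1/2}W(v-y)\|^2+\tfrac12\bigl(W^Tz'\cdot(v-y)\bigr)^2\le C\alpha^{-1/3}.
\end{equation}

\smallskip\noindent\emph{Step 3: the induction hypothesis.}
After $k$ refinements put $m=4^{-k}m_0$ and $s=m/d$. We shall have a partition $P$ into $N/m$ blocks with the following properties.
\begin{enumerate}[(P1)]
\item In each block, the number of samples of each type is within $m^{2/3}$ of $m/2$.
\item $d\sum_{j\sim i}G_{ij}^2\le C_0m+m^{2/3}$ for every $i$.
\item $\|G_Pr_P\|\le C_1\sqrt{sN}$.
\item $\|e_P\|\le c_*\gamma^2\Lambda\sqrt s$.
\end{enumerate}
The constants $c_*$ and $C_1$ are fixed in Steps 5 and 6.

By (P1) and Lemma \ref{lem:gram}(b), $\|G_P\|\le Cs^{2/5}$. Each refinement $P'$ used below satisfies $\|L_{P'}-L_P\|\le\|G_P\|$. Summing over the scales, all our partitions have $\|L_P\|\le C\Lambda$, and so $\|(I+\gamma L_P)^{-1}-I\|\le C\gamma\Lambda$. Moreover $Av-w=h+A(v-z')$, with $\|v-z'\|\le C\gamma\Lambda+5\alpha^{-1/6}$.

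Put $Y=Z^T(I+\gamma L_P)^{-1}$, and let $Y_B$ consist of its columns in a block $B$. For $\gamma_0$ small and $\alpha$ large, these bounds and (S1) give
\begin{equation}\label{eq:close}
\|r_P-h\|\le\rho\sqrt N,\qquad\|Y^T-Z\|\le\rho\sqrt d,\qquad\|Y_B\|\le C\sqrt d .
\end{equation}
In particular $\|r_P\|\le3\sqrt N$. For $P_0$, property (P1) holds by construction, and (P2) and (P3) follow from (S2). Property (P4) follows from \eqref{eq:start}, since $\sqrt s$ is then of order $\alpha^{-1/8}$.

Now assume (P1)--(P4) with $m\ge\log^{18}d$, and write $r=r_P$.

\smallskip\noindent\emph{Step 4: a random refinement.}
For each block $B$, let $V_B$ be a random matrix of norm at most $1$. Its rows are indexed by the receivers of $B$ and its columns by the drivers. Its law is chosen in Step 5. Given $V_B$, draw a centered Gaussian vector $(g_i)_{i\in B}$ with covariance
\[
\begin{pmatrix}I&V_B\\V_B^T&I\end{pmatrix}.
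\]
For a receiver $i$, let $\chi_i=\sgn g_i$ and let $\sigma_i$ be an independent fair sign. For a driver $j$, let $\sigma_j=\sgn g_j$ and let $\chi_j$ be an independent fair sign. Put $\tau=\sigma\chi$, where products of vectors are taken coordinatewise. Different blocks are independent.

Split each block into four according to $(\sigma_i,\tau_i)$, in lexicographic order, and call the result $P'$. Checking the sign patterns gives
\begin{align}
(L_{P'}-L_P)_{ij}&=\tfrac18(G_P)_{ij}\bigl[2(\sigma_i-\sigma_j)+(\tau_i-\tau_j)+\chi_i\sigma_j-\sigma_i\chi_j\bigr],\label{eq:dL}\\
(G_{P'})_{ij}&=\tfrac14(G_P)_{ij}\bigl[1+\sigma_i\sigma_j+\tau_i\tau_j+\chi_i\chi_j\bigr].\label{eq:dG}
\end{align}
In particular both matrices have norm at most $\|G_P\|$.

Let $\xi=(L_{P'}-L_P)r$. The identity $r_{P'}-r=-\gamma(I+\gamma L_{P'})^{-1}\xi$ yields
\begin{equation}\label{eq:linear}
\|r_{P'}-r\|\le Cs^{2/5}\sqrt N,\qquad
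\Bigl\|e_{P'}-e_P-\frac{\gamma^2}{d}Y\xi\Bigr\|\le C\gamma^2\Lambda s^{4/5}.
\end{equation}

Whatever the matrices $V_B$ are, the pairs $(\sigma_i,\tau_i)$ are iid uniform \emph{within each type}. We may therefore split any sum into two sums of independent terms. By (P2), this gives
\begin{equation}\label{eq:second}
\EE\|G_P(\nu r)\|^2\le2\sum_j r_j^2\sum_{i\sim j}G_{ij}^2\le CsN\qquad\text{for }\nu\in\{\sigma,\tau,\chi\}.
\end{equation}

\smallskip\noindent\emph{Step 5: steering the mean.}
We claim that $Y\EE\xi$ can be made equal to any vector of norm at most $c_*N\sqrt s$. As the laws of the $V_B$ vary, its possible values form a Minkowski sum of convex hulls of compact sets. This sum is compact and convex. By separation, it suffices to achieve $e\cdot Y\EE\xi\ge c_*N\sqrt s$ for each unit vector $e$.

Let $u=Y^Te$, and take the $V_B$ deterministic. Two standard Gaussians with correlation $t$ have sign correlation $\frac2\pi\arcsin t$. So \eqref{eq:dL} gives
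\begin{equation}\label{eq:mean}
u\cdot\EE\xi=\frac1{4\pi}\sum_B\ \sum_{\substack{i\in B\text{ receiver}\\ j\in B\text{ driver}}}X_{ij}\arcsin (V_B)_{ij},
\qquad X_{ij}=G_{ij}(u_ir_j-r_iu_j).
\end{equation}

Since $\|u\|,\|r\|\le C\sqrt N$, there is a constant $M$ such that all but $N/100$ indices have $|u_i|,|r_i|\le M$. Call such an index \emph{good} if it is
\begin{itemize}
\item a receiver with $|u_i|\ge c_0$ and $|r_i|\le c_0^2/(2M)$, or
\item a driver with $|r_i|\ge c_0$.
\end{itemize}
By (S3), (S4), \eqref{eq:close} and Markov's inequality, all but $N/25$ indices are good if $\rho$ is small. So at least half of the blocks have at most $m/10$ indices that are not good. By (P1), each such block contains a set $I$ of good receivers and a set $I'$ of good drivers, both of size $\lfloor m/4\rfloor$.

The matrix $X_{I,I'}$ is a difference of two diagonal rescalings of $G_{I,I'}$. The first has nuclear norm at least $c_0^2\|G_{I,I'}\|_*$. The second has nuclear norm at most $\frac12c_0^2\|G_{I,I'}\|_*$. By Lemma \ref{lem:gram}(c),
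\[
\|X_{I,I'}\|_*\ge cm^{3/2}d^{-1/2}.
\]
Let $V_B$ be the orthogonal polar factor of $X_{I,I'}$, extended by zero. We have $|\arcsin t-t|\le t^2$ on $[-1,1]$ and $\|V_B\|_{HS}^2\le m$. So the inner sum in \eqref{eq:mean} is at least
\[
\|X_{I,I'}\|_*-m\max_{I\times I'}|X_{ij}|\ge cm^{3/2}d^{-1/2}-Cmd^{-1/2}\log d\ge cm\sqrt s .
\]
Take $V_B=0$ in the other blocks. Summing over at least $N/(2m)$ blocks proves the claim and defines $c_*$.

By (P4) and $N\ge\Lambda d$, we may now choose the laws of the $V_B$ so that
\begin{equation}\label{eq:cancel}
\frac{\gamma^2}{d}\,Y\EE\xi=-e_P .
\end{equation}

\smallskip\noindent\emph{Step 6: closing the induction.}
The quantities in (P1) and (P2) are sums over a block of at most $2m$ weights in $[0,\log^2d]$. Apply Hoeffding's inequality to each type. The weight received by one of the four parts is within $m^{2/3}/10$ of a quarter of the total, except with probability
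\[
4\exp(-cm^{1/3}/\log^4d)\le4e^{-c\log^2d}.
\]
There are $O(N)$ such sums, and $\frac14+\frac1{10}<4^{-2/3}$. So with probability $1-o(1)$, the partition $P'$ satisfies (P1) and (P2) with $m/4$ in place of $m$.

Next, use \eqref{eq:dG}, \eqref{eq:linear}, \eqref{eq:second} and Markov's inequality. With probability at least $\frac9{10}$,
\[
\|G_{P'}r_{P'}\|\le\tfrac14C_1\sqrt{sN}+C\sqrt{sN}+Cs^{4/5}\sqrt N,
\]
where $C$ does not depend on $C_1$. Fix $C_1$ so large that the right side is at most $\frac12C_1\sqrt{sN}$. This is (P3) at the next scale.

By \eqref{eq:dL}, (P3) and \eqref{eq:second}, we have $\EE\|\xi\|^2\le CsN$. The restrictions $\xi_B$ to different blocks are independent. So \eqref{eq:close} gives
\[
\EE\|Y(\xi-\EE\xi)\|^2=\sum_B\EE\|Y_B(\xi_B-\EE\xi_B)\|^2\le CdsN .
\]
Combine this with \eqref{eq:linear} and \eqref{eq:cancel}. With probability at least $\frac9{10}$,
\[
\|e_{P'}\|\le C\gamma^2\sqrt{\Lambda s}+C\gamma^2\Lambda s^{4/5}\le\tfrac12c_*\gamma^2\Lambda\sqrt s .
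\]
The last inequality holds for $\Lambda$ and $\alpha$ large, because $s\le\alpha^{-1/4}$. This is (P4) at the next scale. Hence some realization of $P'$ satisfies all four properties.

\smallskip\noindent\emph{Step 7: the last scale.}
Refine until $m<\log^{18}d$. Then order each block arbitrarily, and let $S$ be the resulting total order. By Lemma \ref{lem:gram}(a), $\|L_S-L_P\|\le2md^{-1/2}\log d$. Therefore
\[
\|F_S(v)-z\|\le C\gamma^2\Lambda\|L_S-L_P\|+\|\Sigma\|^{1/2}\|e_P\|\le Cd^{-1/2}\log^{19}d ,
\]
which proves the proposition.
\end{proof}

\end{document}
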